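# ON THE EXISTENCE AND STABILITY OF k-MEANS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## Summary

Consistency theorems for k-means and Fréchet means in a Banach space usually assume a weak topology with compact balls and a Kadec–Klee norm. We determine what is actually needed. In a separable Banach space three conditions are equivalent: optimal k-centres exist for all losses and distributions; they can be estimated consistently in norm; closed balls have the finite–infinite intersection property.

Part I proves sufficiency, with no Kadec–Klee assumption. Part II contains the converse results, most of which use only a single loss, such as $r^2$. They are analogues of James' theorem on norm-attaining functionals. In a separable space not containing $\ell_1$, every integrable distribution has a Fréchet mean if and only if the space is isometric to a dual space. In a separable Banach lattice, optimal k-centres always exist if and only if the lattice does not contain $c_0$.

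## Part I

### 1. Introduction

Let $(T,d)$ be a separable metric space with a fixed point $o$. By a *loss* we mean a function $\varphi:[0,\infty)\to[0,\infty)$ such that

1) $\varphi$ is continuous and nondecreasing,
2) $\varphi(0)=0$ and $\varphi(r)>0$ for $r>0$,
3) $\varphi(2r)\le K\varphi(r)$ for some constant $K$.

For $A=(a_1,\dots,a_k)\in T^k$ put $d(x,A)=\min_i d(x,a_i)$, and for a probability measure $P$ put

$$W(A,P)=\int\varphi(d(x,A))\,P(dx),\qquad W_k(P)=\inf_{A\in T^k}W(A,P).\tag{1.1}$$

The minimizers are the *optimal k-centres*, and $\mathcal A_k^*(P)$ is the set of them. Let $h(A,\mathcal A_k^*(P))$ be the infimum of the Hausdorff distances from $A$ to its members; it is $\infty$ if there are none. Let $\mathcal P=\mathcal P(k,\varphi)$ consist of the measures with $W(o,P)<\infty$ whose support has at least $k$ points.

**Definition 1.** The space is *stable* (for given $k,\varphi$) if, whenever $P\in\mathcal P$, $P_n\Rightarrow P$ weakly and

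$$\limsup_n W(A_n,P_n)\le W_k(P),\tag{1.2}$$

the sequence $A_n$ is relatively compact in $T^k$.

The limit points are then optimal (Lemma 2), so $h(A_n,\mathcal A_k^*(P))\to0$. Minimizing sequences satisfy (1.2) with $P_n=P$. Optimal k-centres of empirical measures satisfy it almost surely.

**Definition 2.** A family of closed balls is *consistent* if every finite subfamily has a common point. The space has the *intersection property* (IP) if every consistent family has a common point. It has the *approximate intersection property* (AIP) if, for each $\varepsilon>0$, this holds after all radii are increased by $\varepsilon$.

Pollard [18] proved strong consistency in $R^m$. Pärna [16] proved convergence of $W_k(P_n)$ in separable metric spaces, and convergence of the centres in $\ell_2$ for $k=2$. Later results cover uniformly convex spaces [4], reflexive spaces [17], and spaces with a suitable weak topology having the Kadec–Klee property [12], [9].

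Existence under IP or related compactness assumptions goes back to [8] and [6]. The latter paper also gives distributions without optimal centres in $c_0$ and $C[0,1]$ with their usual norms. Every nonreflexive space has *some* equivalent norm in which a finite set has no centre [21]. For weighted Chebyshev centres, the connection with intersections of balls is studied in [1].

We ask which conditions on a *given* space are necessary. A mean is sensitive to individual balls only through an integral, so it is not evident that the existence of means forces any compactness. Theorems 3–6 show that it does. For a single loss in spaces containing $\ell_1$, two examples in the Appendix show that neither IP nor AIP is an exact criterion in general.

### 2. Types and the existence of k-centres

Call a sequence $y_n\in T$ *regular* if $\tau(x)=\lim_n d(x,y_n)$ exists in $[0,\infty]$ for every $x$. The function $\tau$ is its *type*. By separability, every sequence has a regular subsequence. A type is either identically infinite, or finite and 1-Lipschitz. The sequence converges to $a$ exactly when $\tau(a)=0$.

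A point $a$ is said to *$\varepsilon$-dominate* $\tau$ if

$$d(x,a)\le\tau(x)+\varepsilon\quad\text{for all }x\in T.$$

When $\varepsilon=0$ we say that $a$ *dominates* $\tau$.

**Lemma 1.** IP holds if and only if every finite type is dominated. AIP holds if and only if every finite type is $\varepsilon$-dominated for each $\varepsilon>0$.

**Proof.** The balls $B(x,\tau(x)+1/m)$, $x\in T$, $m\ge1$, are consistent. This gives both direct implications.

Conversely, take a consistent family and increase its radii by $\varepsilon\ge0$. By the Lindelöf property, the intersection of the enlarged balls equals that of countably many of them, say $B(x_i,r_i+\varepsilon)$. Choose $y_n\in\bigcap_{i\le n}B(x_i,r_i)$. The type of a regular subsequence satisfies $\tau(x_i)\le r_i$. A point that $\varepsilon$-dominates it lies in the required intersection. ∎

Put $W_0(P)=\varphi(\infty)=\sup\varphi$.

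**Lemma 2.** If $P_n\Rightarrow P$ and the coordinates of $A_n$ have types $\tau_1,\dots,\tau_k$, then

$$\int\varphi(\min_i\tau_i)\,dP\le\liminf_n W(A_n,P_n).\tag{2.1}$$

**Proof.** By Skorokhod's representation, take random elements $\xi_n\to\xi$ with laws $P_n$ and $P$. Then $d(\xi_n,A_n)\to\min_i\tau_i(\xi)$, and Fatou's lemma applies. ∎

**Lemma 3.** Let $T$ have IP and $P\in\mathcal P$. Then $\mathcal A_k^*(P)\ne\emptyset$ and $W_k(P)<W_{k-1}(P)$. If $P_n\Rightarrow P$, every sequence satisfying (1.2) is bounded.

**Proof.** Take a minimizing sequence with regular coordinates and dominate each type by a point. Any point dominates an infinite type. By (2.1) the resulting tuple is optimal.

For $k\ge2$, add to an optimal $(k-1)$-tuple a support point not belonging to it. The integrand decreases strictly near that point. For $k=1$, any support point $a$ has $W(a,P)<\varphi(\infty)$. This proves the strict inequality.

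An unbounded sequence has a subsequence with regular coordinates and at least one infinite type. Dominating the other types, we would obtain $W_{k-1}(P)\le W_k(P)$ from (1.2) and (2.1). ∎

### 3. The case of empirical measures

Let $x_1,x_2,\dots$ be independent with law $P$, and let $P_n$ be the empirical measure. We use Tikhonov regularization, choosing its parameter by Rademacher averages, an idea familiar from [11].

For $R=1,2,\dots$ and $A\in B(o,R)^k$ put

$$\psi_A(x)=\varphi(d(x,A))-\varphi(d(x,o)),$$
$$\Delta_R(x)=\varphi(d(x,o)+R)-\varphi((d(x,o)-R)^+).$$

Then $|\psi_A|\le\Delta_R$. We shall need the restriction

(M) for every $R$ there is $q>1$ such that $\int\Delta_R^q\,dP<\infty$.

It holds for every $P\in\mathcal P$ if $\varphi$ is Lipschitz or convex. In the convex case, with $s=d(x,o)+R$, we have $\Delta_R(x)\le2RK\varphi(s)/s$. Also $\varphi(s)\le Cs^\beta$ for $s\ge1$ and some $\beta>1$. Hence $\Delta_R(x)\le C'\varphi(s)^{1-1/\beta}$.

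With independent random signs $\sigma_i$, define the statistics

$$\rho_n(R)=E_\sigma\sup_{A\in B(o,R)^k}\Big|\frac1n\sum_{i\le n}\sigma_i\psi_A(x_i)\Big|,$$
$$\lambda_n=\frac1{\log(n+1)}+\Big(\sum_{R\ge1}2^{-R}\min\{1,\rho_n(R)\}\Big)^{1/2}.$$

Put $D_n(R)=\sup_{A\in B(o,R)^k}|\int\psi_A\,d(P_n-P)|$. By Lemma A1 in the Appendix, (M) implies that almost surely

$$\lambda_n\to0,\qquad D_n(R)/\lambda_n\to0\quad\text{for every }R.\tag{3.1}$$

Fix a dense sequence $q_j$ in $T$ and define the penalty

$$U(A)=\sum_{i=1}^k\sum_{j\ge1}w_j\,d(a_i,q_j),\qquad w_j=\frac{2^{-j}}{1+d(o,q_j)}.$$

Enumerate the k-tuples of points $q_j$. Let $\hat A_n$ be the first one at which $W(A,P_n)+\lambda_nU(A)$ is within $\lambda_n/n$ of its infimum over $T^k$. This is a measurable function of the sample, and its definition does not involve $P$.

**Theorem 1.** Let $T$ have IP, and let $P\in\mathcal P$ satisfy (M). Almost surely $\hat A_n$ is relatively compact and all its limit points are optimal. In particular, $h(\hat A_n,\mathcal A_k^*(P))\to0$.

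**Proof.** Work on the event of probability one where (3.1) holds, $P_n\Rightarrow P$ and $W(o,P_n)\to W(o,P)$. For every optimal $A^*$,

$$W(\hat A_n,P_n)+\lambda_nU(\hat A_n)\le W(A^*,P_n)+\lambda_nU(A^*)+\lambda_n/n.$$

Thus (1.2) holds, and $\hat A_n$ is bounded by Lemma 3. For sufficiently large $R$ it follows that

$$0\le W(\hat A_n,P)-W(A^*,P)\le2D_n(R)+\lambda_n\big(U(A^*)-U(\hat A_n)+1/n\big).$$

Dividing by $\lambda_n$ gives

$$\limsup_n U(\hat A_n)\le U(A^*)\quad\text{for every optimal }A^*.\tag{3.2}$$

Take any subsequence with regular coordinates, and let $a_i$ dominate the $i$-th type $\tau_i$. By Lemma 2, $A=(a_1,\dots,a_k)$ is optimal. Fatou's lemma and (3.2) give

$$\sum_{i,j}w_j\tau_i(q_j)\le\sum_{i,j}w_j\,d(a_i,q_j).$$

The reverse inequality holds term by term. Hence $\tau_i=d(\cdot,a_i)$ on a dense set, and so everywhere. In particular $\tau_i(a_i)=0$, and the subsequence converges to $A$. ∎

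### 4. The stability theorem for an equivalent norm

From now on $X$ is a real separable Banach space. The penalty can be replaced by an arbitrarily small change of the norm.

**Lemma 4.** Suppose that for every finite type $\tau$ without zeros there is a point $a$ with $\|x-a\|<\tau(x)$ for all $x$. Then $X$ is stable for every $k$ and every strictly increasing loss.

**Proof.** The hypothesis implies IP. Let $A_n$ satisfy (1.2) and have regular coordinates. Their types are finite by Lemma 3. Suppose that one of them, say $\tau_1$, has no zero.

Choose points $a_i$ dominating $\tau_i$, strictly for $i=1$. By (2.1), $A$ is optimal and $d(x,A)=\min_i\tau_i(x)$ almost everywhere. Since $\tau_1(x)>d(x,A)$, we must have $k\ge2$, and the minimum is attained at an index $i\ge2$. Thus deleting $a_1$ does not increase $W(A,P)$. This contradicts Lemma 3. ∎

**Theorem 2.** Let $X$ have IP and let $\varepsilon>0$. There is a norm with $\|x\|\le\|x\|'\le(1+\varepsilon)\|x\|$ in which $X$ is stable for every $k$ and every strictly increasing loss.

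**Proof.** We average translates of the norm; a related device occurs in [15]. With $q_j$ dense in $X$, put

$$V(x)=\|x\|+\frac\varepsilon2\sum_{j\ge1}2^{-j}\big(\|x-q_j\|+\|x+q_j\|-2\|q_j\|\big).$$

This function is even, convex and Lipschitz, and $\|x\|\le V(x)\le(1+\varepsilon)\|x\|$. Let $\|\cdot\|'$ have unit ball $\{V\le1\}$.

Let $y_n$ have a finite type $\tau'$ without zeros in the new norm. Passing to a subsequence, we may assume it has a type $\tau$ in the old norm. Let $a$ dominate $\tau$. Since $\tau(a)>0$, the domination is strict on a nonempty open set.

Fix $x$ and put $t=\tau'(x)$. Then $V((x-y_n)/t)\to1$. For every $q$,

$$\|(x-y_n)/t-q\|\to\tau(x-tq)/t\ge\|(x-a)/t-q\|,$$

and the inequality is strict for some $q=q_j$. By dominated convergence $V((x-a)/t)<1$. Therefore $\|x-a\|'<\tau'(x)$, and Lemma 4 applies. ∎

## Part II

We now recover the geometry of $X$ from the existence of optimal centres. To say that $X$ *contains* a space will mean that it contains an isomorphic copy.

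### 5. Some preliminary results

The following classical facts will be used.

**F1** (Simons [20]). Let $f_n$ be a uniformly bounded sequence of real functions on a set $G$. If every countable convex combination of the $f_n$ attains its infimum, then

$$\inf_{g\in G}\liminf_n f_n(g)\le\sup_{f\in\operatorname{conv}\{f_n\}}\ \inf_G f.$$

**F2** (James [10]). If $X$ contains $c_0$, then for $t>0$ and $0<\delta<1$ there are $e_i\in X$ such that, for all finite sums,

$$(1-\delta)t\max|c_i|\le\Big\|\sum c_ie_i\Big\|\le t\max|c_i|.$$

**F3** (Odell–Rosenthal [14], Bourgain–Fremlin–Talagrand [2]). If $X$ does not contain $\ell_1$, every point in the weak* closure of a bounded subset of $X^{**}$ is the weak* limit of a sequence from that subset. In particular, every $z\in X^{**}$ is the weak* limit of a bounded sequence in $X$.

**F4** (Brunel–Sucheston [3]). Every bounded sequence has a subsequence $y_n$ such that, for all $m$ and all scalars $c_1,\dots,c_m$, the norms $\|\sum_{i\le m}c_iy_{n_i}\|$ have a limit as $n_1<\dots<n_m$ tend to infinity.

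If for some such sequence all these limits are at least $c\sum|c_i|$, with a fixed $c>0$, then $X$ is said to have an *$\ell_1$ spreading model*. Every space containing $\ell_1$ has one. No space of nontrivial Rademacher type has one.

**F5** (local reflexivity and Helly's lemma). For $z\in X^{**}$, $x_1,\dots,x_n\in X$ and $\varepsilon>0$ there is $y\in X$ with $\|x_i-y\|\le\|x_i-z\|+\varepsilon$ for all $i$. A functional of norm less than $M$ on a finite-dimensional subspace of $X^{**}$ is evaluation at some $f\in X^*$ with $\|f\|<M$.

**F6** ([13], Theorem 1.c.4). A Banach lattice not containing $c_0$ is a projection band in its bidual, and hence the range of a projection of norm one.

**Lemma 5.** For every finite type $\tau$ there is $z\in X^{**}$ with $\|\cdot-z\|\le\tau$ on $X$. For every $z\in X^{**}$ there is a type $\tau\le\|\cdot-z\|$.

**Proof.** For the first assertion, take a weak* cluster point of the defining sequence. For the second, apply F5 to the first $n$ points of a dense sequence with $\varepsilon=1/n$, and pass to a regular subsequence. ∎

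Consequently $X$ has IP if there is a norm-one projection from $X^{**}$ onto $X$. This covers dual spaces and the lattices in F6.

Denote by $E(k,\varphi)$ the following condition: *every $P\in\mathcal P$ carried by a bounded countable set has an optimal k-centre.*

**Lemma 6.** Let $k\ge2$ and let $P_0$ be carried by $B(0,R)$. There is a measure

$$P=\eta P_0+\frac{1-\eta}{k-1}\sum_{j=2}^k\delta_{b_j}\in\mathcal P,\qquad 0<\eta<1,$$

such that for every $A\in X^k$ some $a\in X$ satisfies $W(A,P)\ge\eta W(a,P_0)$. Hence $W_k(P)=\eta W_1(P_0)$, and $E(k,\varphi)$ implies $E(1,\varphi)$.

**Proof.** Choose $b_j$ with norms at least $4R+1$ and mutual distances greater than 2. Choose $\eta$ with $\eta\varphi(R)\le(1-\eta)\varphi(1)/(k-1)$.

If $d(b_j,A)>1$ for some $j$, take $a=0$. Otherwise we may assume that $\|a_j-b_j\|\le1$ for $j\ge2$. These centres are at distance at least $3R$ from $B(0,R)$. If $\|a_1\|\le2R$, then $d(x,A)=\|x-a_1\|$ on that ball, and we take $a=a_1$. If $\|a_1\|>2R$, then $d(x,A)\ge\|x\|$ there, and we take $a=0$.

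The last assertions follow because $W((a,b_2,\dots,b_k),P)\le\eta W(a,P_0)$ for every $a$. ∎

### 6. The main lemma

The next statement is a one-sided form of Rodé's boundary theorem [19]. Its proof follows the known derivation of that theorem from F1. We write $\nu(g)=\int g\,d\nu$.

**Lemma 7.** Let $S$ be countable and let $G\subset\ell_\infty(S)$ be bounded and norm separable. Suppose that every probability measure $\nu$ on $S$ attains its infimum on $G$. Suppose also that this infimum is at most $v$ whenever $\nu$ has finite support. Then for every $\varepsilon>0$ some $g\in\operatorname{conv}G$ satisfies $g\le v+\varepsilon$ on all of $S$.

**Proof.** Otherwise $\operatorname{conv}G$ is disjoint from the open convex set $\{f:\sup f<v+\varepsilon\}$. A separating functional $m$ is positive, since this set is invariant under subtraction of nonnegative functions. Normalizing by $m(1)=1$, we have $m(g)\ge v+\varepsilon$ on $G$.

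Let $g_1,g_2,\dots$ be dense in $G$. Partition $S$ into finitely many sets on each of which $g_1,\dots,g_n$ oscillate by at most $1/n$. Place the $m$-mass of each set at one of its points. The resulting finitely supported probability measures satisfy $\nu_n(g)\to m(g)$ for all $g\in G$.

Countable convex combinations of the $\nu_n$ are probability measures on $S$. Thus F1 applies to $f_n(g)=\nu_n(g)$ and gives $v+\varepsilon\le v$, a contradiction. ∎

**Lemma 8.** Assume $E(k,\varphi)$. For every finite type $\tau$ and all $R,\varepsilon>0$ there is a finitely supported probability measure $\mu$ on $B(0,2R)$ such that

$$\int\varphi(\|x-a\|)\,\mu(da)\le\varphi(\tau(x))+\varepsilon,\qquad\|x\|\le R.\tag{6.1}$$

**Proof.** By Lemma 6 we may take $k=1$. Let $S$ be countable and dense in $B(0,R)$, and put

$$G=\{\varphi(\|\cdot-a\|)-\varphi\circ\tau:\ \|a\|\le2R\}.$$

This set is bounded and separable, because $\varphi$ is uniformly continuous on $[0,3R]$.

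For a measure on $S$, a centre outside $B(0,2R)$ is no better than $0$. Thus the infimum over $G$ equals the infimum over all $a\in X$, and it is attained. Testing with the sequence defining $\tau$ shows that it is at most zero. Apply Lemma 7 and extend the inequality by continuity. ∎

Let $p\ge1$. If $\int(1+\|x\|)^{p-1}dP<\infty$, a *p-mean* of $P$ is a minimizer of

$$F(a)=\int\big(\|x-a\|^p-\|x\|^p\big)\,P(dx).\tag{6.2}$$

For $p=1$ this is a median of an arbitrary distribution. For $p=2$ it is a Fréchet mean of an integrable distribution. The integrand is at least $-p\|x\|^{p-1}\|a\|$, so Fatou's lemma gives $\liminf_{\|a\|\to\infty}F(a)/\|a\|\ge1$. Minimizing sequences are therefore bounded.

Denote by $E_p$ the condition that *every such $P$ has a p-mean*.

**Lemma 9.** $E_p$ implies AIP.

**Proof.** Let $\tau$ be a finite type and let $S$ be countable and dense in $X$. Put

$$w(x)=(1+\|x\|)^{p-1},\qquad g_a(x)=\frac{\|x-a\|^p-\tau(x)^p}{w(x)}.$$

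Since $|\tau(x)-\|x\||\le\tau(0)$, the function $g_0$ is bounded. The map $a\mapsto g_a\in\ell_\infty(S)$ is Lipschitz on bounded sets and pointwise convex. Moreover, $g_a\ge g_0-p\|a\|$.

For a finitely supported probability measure $\nu$ on $S$, let $v(\nu)=\inf_a\nu(g_a)$. This number is finite. It is nonpositive, as the sequence defining $\tau$ shows. Let $v^*\le0$ be its supremum over such $\nu$. Given $\varepsilon>0$, choose $\nu_0$ with $v(\nu_0)>v^*-\varepsilon$.

For an arbitrary probability measure $\nu$ on $S$, consider

$$J_\nu(a)=\nu_0(g_a)+\tfrac12\nu(g_a).$$

Up to a positive factor and an additive constant, this is (6.2) for the probability measure proportional to $w^{-1}(\nu_0+\nu/2)$. By $E_p$ it has a minimizer.

The values $J_\nu(0)$ are bounded uniformly in $\nu$. Also $\nu_0(g_a)-p\|a\|/2\to\infty$ as $\|a\|\to\infty$, including when $p=1$. Hence all minimizers lie in a ball $B(0,L)$ independent of $\nu$.

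Apply Lemma 7 to $G=\{\nu_0(g_a)+g_a/2:\|a\|\le L\}$. For finitely supported $\nu$, the infimum on $G$ equals $\frac32v((2\nu_0+\nu)/3)\le\frac32v^*$. Taking the barycentre of the resulting convex combination, we obtain a point $a$ such that

$$\nu_0(g_a)+\tfrac12g_a(x)\le\tfrac32v^*+\varepsilon,\qquad x\in S.$$

As $\nu_0(g_a)>v^*-\varepsilon$, this gives $g_a\le v^*+4\varepsilon\le4\varepsilon$. By continuity,

$$\|x-a\|^p\le\tau(x)^p+4\varepsilon w(x),\qquad x\in X.\tag{6.3}$$

Finally, for each $\eta>0$ there is $c>0$ such that, for all $x$,

$$(\tau(x)+\eta)^p-\tau(x)^p\ge\eta(\tau(x)+\eta)^{p-1}\ge c\,w(x).$$

Taking $4\varepsilon\le c$ in (6.3) gives a point that $\eta$-dominates $\tau$. Lemma 1 completes the proof. ∎

### 7. Spaces containing $c_0$ and spaces without $\ell_1$

**Theorem 3.** If $X$ contains $c_0$, then for every $k$ and every loss some bounded discrete distribution on $X$ has no optimal k-centre.

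**Proof.** Suppose that $E(k,\varphi)$ holds. There is $t>0$ with $\varphi(2t)>\varphi(t)$, since otherwise $\varphi(1)=\varphi(2^{-n})\to0$. Choose $\delta,\varepsilon>0$ so small that

$$\varphi((1-\delta)t)+\varphi(2(1-\delta)t)>2\varphi(t)+3\varepsilon.\tag{7.1}$$

Take $e_i$ as in F2. For each infinite sequence of signs $\sigma$, a subsequence of the sums $\sum_{i\le n}\sigma_ie_i$ has a type satisfying $\tau_\sigma(2\sigma_ie_i)\le t$ for all $i$. Lemma 8, with $R=2t$, gives a finitely supported measure $\mu_\sigma$ for which

$$F_\sigma(x)=\int\varphi(\|x-a\|)\,\mu_\sigma(da)$$

satisfies $F_\sigma(2\sigma_ie_i)\le\varphi(t)+\varepsilon$ for all $i$.

The functions $F_\sigma$ on $B(0,2t)$ belong to a set that is separable in the uniform norm. Hence uncountably many sign sequences have their functions in a common set of diameter at most $\varepsilon$. Two of these sequences, $\sigma$ and $\sigma'$, differ at infinitely many indices. At each such index,

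$$F_\sigma(2e_i)+F_\sigma(-2e_i)\le2\varphi(t)+3\varepsilon.\tag{7.2}$$

The points $\pm2e_i$ are at mutual distances at least $2(1-\delta)t$. Each atom of $\mu_\sigma$ is therefore closer than $(1-\delta)t$ to at most one of them. We can thus choose $i$ in (7.2) so that every atom is at distance at least $(1-\delta)t$ from both $2e_i$ and $-2e_i$.

For each atom, one of these two distances is at least $2(1-\delta)t$, because $\|4e_i\|\ge4(1-\delta)t$. Now (7.2) contradicts (7.1). ∎

In particular, no equivalent norm and no choice of loss restores existence in $C[0,1]$. Separability is essential, since $\ell_\infty$ has IP.

The next lemma is known with IP in place of AIP (Godefroy and Kalton [5]). We adapt Godefroy's argument with residual sets.

**Lemma 10.** If $X$ has AIP and does not contain $\ell_1$, then $X$ is isometric to a dual space.

**Proof.** Let $B^*$ be the dual unit ball with its compact metrizable weak* topology. Fix $z\in X^{**}$. By F3, $z$ is a pointwise limit of continuous functions on $B^*$. Its continuity points therefore form a residual set $C_z$.

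By Lemmas 1 and 5, for each $\varepsilon>0$ there is $a_\varepsilon\in X$ with $\|x-a_\varepsilon\|\le\|x-z\|+\varepsilon$ for all $x$. Put $u=z-a_\varepsilon$. Translation and homogeneity give

$$\|sx\|\le\|sx+tu\|+\varepsilon|t|,\qquad x\in X,\quad s,t\in R.\tag{7.3}$$

For $\|x\|=1$, the closure of $\{(f(x),u(f)):f\in B^*\}$ is a compact convex planar set with support function $\|sx+tu\|$. It meets the segment $\{1\}\times[-\varepsilon,\varepsilon]$. Indeed, strict separation would give $\|sx+tu\|<s-\varepsilon|t|$, contrary to (7.3).

Thus the supremum of $f(x)$ over the convex set $\{f\in B^*:|u(f)|\le2\varepsilon\}$ is $\|x\|$ for every $x$. By Hahn–Banach this set is dense in $B^*$. Consequently $|z(f)-f(a_\varepsilon)|\le2\varepsilon$ on $C_z$. Since $C_z$ is dense,

$$\|a_\varepsilon-a_\delta\|\le2\varepsilon+2\delta.$$

So $a_\varepsilon$ converges as $\varepsilon\to0$ to a point $a$, and $z-a$ vanishes on $C_z$.

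Let $Z$ be the linear space of elements of $X^{**}$ that vanish on a residual subset of $B^*$. We have proved that $X^{**}=X+Z$. Density of residual sets gives $\|x+u\|\ge\|x\|$ for $u\in Z$. Hence $X$ is isometric to $X^{**}/Z$.

The space $Z$ is weak* sequentially closed, because countable intersections of residual sets are residual. By F3 its unit ball is weak* closed, and by the Krein–Šmulian theorem so is $Z$. Therefore $X^{**}/Z$ is the dual of the annihilator of $Z$ in $X^*$. ∎

Under a somewhat stronger hypothesis on $X$, bounded distributions suffice. The construction below is related to the way spreading models are obtained from oscillation in [7].

**Lemma 11.** Suppose that $X$ has no $\ell_1$ spreading model and that $E(k,\varphi)$ holds for some $k$ and some convex loss. Then $X$ has IP.

**Proof.** Fix $z\in X^{**}\setminus X$. For $\delta>0$ consider the closed sets

$$Q_\delta=\{a\in X:\ \|x-a\|\le(1+\delta)\|x-z\|\ \text{ for all }x\in X\}.$$

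We show that they are nonempty and that their diameters tend to zero as $\delta\to0$. They then have a common point, and Lemmas 1 and 5 give IP.

A convex loss is strictly increasing and satisfies $\varphi(r)+\varphi(\varepsilon)\le\varphi(r+\varepsilon)$. Apply Lemma 8 with error $\varphi(\varepsilon)$ to a type below $\|\cdot-z\|$. By Jensen's inequality, the barycentre $a$ of $\mu$ satisfies

$$\|x-a\|\le\|x-z\|+\varepsilon,\qquad\|x\|\le R.$$

Take $\varepsilon=\min\{1,\delta\operatorname{dist}(z,X)\}$. The inequality defining $Q_\delta$ then holds for $\|x\|\le R$, and $\|a\|\le\|z\|+1$. For $\|x\|>R$ it follows from the triangle inequality if $\delta(R-\|z\|)\ge2\|z\|+1$. Thus $Q_\delta\ne\emptyset$.

Next let $a\in Q_\delta$, let $0\ne f\in X^*$, and let $Y\subset X$ be finite-dimensional. The functional $x+tz\mapsto f(x+ta)$ on the span of $Y$ and $z$ has norm at most $(1+\delta)\|f\|$. By F5 there is $f'\in X^*$ with

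$$f'|_Y=f|_Y,\qquad z(f')=f(a),\qquad\|f'\|\le(1+2\delta)\|f\|.\tag{7.4}$$

Suppose now that $\operatorname{diam}Q_\delta>\theta>0$ for every $\delta$. By F3 choose a bounded sequence $y_n\to z$ weak*, and pass to a subsequence as in F4. Fix $m$ and choose $\delta$ with $(1+2\delta)^m\le2$. There are $a_+,a_-\in Q_\delta$ and a functional $f$ of norm at most one whose values $\alpha_\pm=f(a_\pm)$ satisfy $\alpha_+-\alpha_-=\theta$.

Starting from $f$, we construct for $j\le m$ indices $n_1<\dots<n_j$ and functionals $f_\sigma$, $\sigma\in\{+,-\}^j$, such that

$$\|f_\sigma\|\le(1+2\delta)^j,\qquad f_\sigma(a_\pm)=\alpha_\pm,\qquad|f_\sigma(y_{n_i})-\alpha_{\sigma_i}|\le\theta/4\quad(i\le j).$$

For the next step let $Y$ be spanned by $a_+,a_-,y_{n_1},\dots,y_{n_j}$. Apply (7.4) to each $f_\sigma$, once with $a_+$ and once with $a_-$. The new functionals satisfy $z(f_{\sigma\pm})=\alpha_\pm$. Every sufficiently large $n_{j+1}$ is then suitable.

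Given scalars $c_1,\dots,c_m$, let $\sigma$ be their signs. The functional $f_\sigma-f_{-\sigma}$ has norm at most 4, and its value on $\sum c_iy_{n_i}$ is at least $(\theta/2)\sum|c_i|$. Therefore

$$\Big\|\sum_{i\le m}c_iy_{n_i}\Big\|\ge\frac\theta8\sum_{i\le m}|c_i|.$$

Since $m$ is arbitrary and $n_1$ can be arbitrarily large, $X$ has an $\ell_1$ spreading model. This is a contradiction. ∎

### 8. Main results

First we treat the whole class of losses considered in [16].

**Theorem 4.** For a separable Banach space the following are equivalent:

1) it has IP;
2) $\mathcal A_k^*(P)\ne\emptyset$ for all $k$, $\varphi$ and $P\in\mathcal P$;
3) for all $k$ and $\varphi$ there are estimators $\hat A_n$ such that $h(\hat A_n,\mathcal A_k^*(P))\to0$ almost surely for every $P\in\mathcal P$ satisfying (M).

**Proof.** By Lemma 3 and Theorem 1, 1) implies 2) and 3). Suppose that IP fails. It suffices to construct a Lipschitz loss and a measure in $\mathcal P$ without an optimal 1-centre.

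Let $\varphi(0)=0$, let $\varphi=R/4$ on $[R/2,R]$ for $R=4,16,64,\dots$, and interpolate linearly. This function is Lipschitz and satisfies $r/4\le\varphi(r)\le r/2$, so it is a loss.

By Lemma 1 and scaling, a sequence $y_n$ in the unit ball has an undominated type $\tau$. Let $x_i$ be dense in $X$ and $u_l$ dense in the unit sphere. Choose powers of four $R_i\ge2(\tau(x_i)+\|x_i\|+11)$, and put

$$c_{il}=x_i+(R_i-\tau(x_i))u_l.$$

Then $\tau(c_{il})\le R_i$. If $\|a\|\le11$, we have $\|c_{il}-a\|\ge R_i/2$, and hence

$$\varphi(\|c_{il}-a\|)\ge\varphi(R_i).\tag{8.1}$$

Moreover, $\sup_l\|c_{il}-a\|=R_i+\|x_i-a\|-\tau(x_i)$. Since $a$ does not dominate $\tau$, at least one of the inequalities (8.1) is strict.

Choose $p_{il}>0$ with $\sum p_{il}R_i\le1$. Put $I=\sum p_{il}\varphi(R_i)\le1/4$ and

$$M=\tfrac12(\delta_{3u_1}+\delta_{-3u_1})+\sum p_{il}\delta_{c_{il}}.$$

This finite measure has a finite first moment.

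The first two atoms contribute at least 1 to $W(a,M)$. Indeed, their distances from $a$ have sum at least 6. If both are at least 2, the assertion is clear. If one is $s<2$, the sum of the two losses is at least $s/2+1+\frac34(2-s)\ge2$. Their contribution equals 1 when $\|a\|\le1$, and is at least 4 when $\|a\|>11$.

It follows that $W(a,M)>1+I$ for every $a$. By dominated convergence, however, $\lim W(y_n,M)\le1+I$. After normalization, $M$ is the required distribution. ∎

The remaining statements concern a single loss.

**Theorem 5.** Let $p\ge1$. In every separable Banach space,

$$\mathrm{IP}\ \Longrightarrow\ E_p\ \Longrightarrow\ \mathrm{AIP}.\tag{8.2}$$

If $X$ does not contain $\ell_1$, then $E_p$ holds if and only if $X$ is isometric to a dual space.

**Proof.** A minimizing sequence for (6.2) is bounded. Under IP, take a point dominating the type of a regular subsequence. It is a p-mean by dominated convergence. The second implication is Lemma 9. The last assertion follows from Lemma 10, since dual spaces have IP. ∎

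**Remark.** A separable space with a Fréchet differentiable norm has a separable dual, so it does not contain $\ell_1$. By Šmulian's theorem, a Fréchet differentiable dual norm forces reflexivity. Thus, when the norm is Fréchet differentiable, every distribution has a median if and only if the space is reflexive.

**Theorem 6.** Fix $k$ and a loss $\varphi$.

a) If $X$ is a Banach lattice, then $E(k,\varphi)$ holds if and only if $X$ does not contain $c_0$.

b) If $\varphi$ is convex and $X$ has no $\ell_1$ spreading model, then $E(k,\varphi)$ holds if and only if $X$ is isometric to a dual space.

In both cases $E(k,\varphi)$ is equivalent to the conditions of Theorem 4.

**Proof.** In case a), $E(k,\varphi)$ excludes $c_0$ by Theorem 3, and absence of $c_0$ gives IP by F6. In case b), $E(k,\varphi)$ makes $X$ a dual space by Lemmas 11 and 10, and dual spaces have IP. In both cases IP implies $E(k,\varphi)$ by Lemma 3. ∎

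We do not know whether absence of $\ell_1$ is enough in b). The proof of Theorem 5 uses unbounded distributions.

Two consequences concern the ordinary method, without a penalty.

**Corollary 1.** In Theorem 6, let $\varphi$ be strictly increasing. Then $X$ has an equivalent stable norm if and only if it does not contain $c_0$ in case a), and if and only if it is isomorphic to a dual space in case b). The same criteria decide whether some equivalent norm makes the empirical k-centres strongly consistent for every $P\in\mathcal P$.

**Proof.** Stability implies consistency, and consistency implies $E(k,\varphi)$. Apply Theorem 3 or Theorem 6b) in the equivalent norm. Conversely, each stated condition gives an equivalent norm with IP, and Theorem 2 applies. ∎

**Corollary 2.** Let $X$ have a 1-unconditional basis, and fix $k$ and a convex loss. Then $X$ is stable in its given norm if and only if it does not contain $c_0$ and has the following property: coordinatewise convergence $x_n\to x$ together with $\|x_n\|\to\|x\|$ implies norm convergence.

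**Proof.** Sufficiency is of the kind established in [12]. Without $c_0$ the basis is boundedly complete. A bounded regular sequence therefore has a subsequence converging coordinatewise to a point $a\in X$, and $a$ dominates its type. Equality at any point would force norm convergence, so Lemma 4 applies.

Conversely, stability excludes $c_0$ by Theorem 3. Suppose that $z_n\to0$ coordinatewise and $\|x+z_n\|\to\|x\|$. Approximating $x$ by finitely supported vectors and using unconditionality gives $\|x-z_n\|\to\|x\|$.

For $P_0=(\delta_x+\delta_{-x})/2$, convexity gives $W_1(P_0)=\varphi(\|x\|)$. Thus $z_n$ is minimizing for $P_0$. If $k\ge2$, the tuples $(z_n,b_2,\dots,b_k)$ are minimizing for the measure in Lemma 6. By stability $z_n$ is relatively compact, and hence $z_n\to0$. ∎

### 9. Appendix

We give the estimate used in Section 3, followed by two examples showing that neither implication in (8.2) can be reversed in general.

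**Lemma A1.** Under (M), the relations (3.1) hold almost surely.

**Proof.** Fix $R$ and $\varepsilon>0$. Choose a totally bounded Borel set $C$ with $\int_{T\setminus C}\Delta_R\,dP<\varepsilon$. On $C$ the functions $\psi_A$ are uniformly bounded and uniformly equicontinuous, so they have a finite uniform $\varepsilon$-net. Therefore

$$\rho_n(R)\le\varepsilon+O(n^{-1/2})+\int_{T\setminus C}\Delta_R\,dP_n.$$

The strong law gives $\rho_n(R)\to0$, and hence $\lambda_n\to0$.

Define $D_n'$ and $\rho_n'$ using the truncated functions $\psi_A1\{\Delta_R\le n^{1/4}\}$. By symmetrization, $ED_n'\le2E\rho_n'$. Changing one observation changes either quantity by at most $2n^{-3/4}$. By the bounded differences inequality, each deviates from its mean by more than $n^{-1/8}$ with probability at most $2\exp(-n^{1/4}/2)$. Thus almost surely $D_n'\le2\rho_n'+3n^{-1/8}$ for all large $n$.

Truncation changes each quantity by at most

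$$n^{-(q-1)/4}\int\Delta_R^q\,d(P_n+P)=O(n^{-(q-1)/4}).$$

Hence $D_n(R)\le2\rho_n(R)+O(n^{-\gamma})$ for some $\gamma>0$. Finally, $\rho_n(R)\le2^R\lambda_n^2$ for large $n$, and $\lambda_n\ge1/\log(n+1)$. ∎

**Example 1: $E_p$ without IP.** Put $S_ix=\sum_{j\ge i}x_j$ and equip $\ell_1$ with the norm

$$\|x\|=\|x\|_1+\sum_{i\ge1}2^{1-i}|S_ix|.$$

A minimizing sequence for (6.2) has a subsequence $y+z_n$, where $z_n\to0$ coordinatewise, $\|z_n\|_1\to s$ and $S_1z_n\to t$. Here $|t|\le s$. Its type is

$$\tau(x)=\|y-x\|_1+s+\sum_i2^{1-i}|S_i(y-x)+t|.$$

If $t\ne0$, then

$$\|y+te_m-x\|\le\tau(x)-2^{1-m}\gamma_m(x),$$
$$\gamma_m(x)=\sum_{i>m}2^{m-i}\big(|S_i(y-x)+t|-|S_i(y-x)|\big).$$

We have $|\gamma_m|\le|t|$ and $\gamma_m(x)\to|t|$ for every $x$. By dominated convergence,

$$F(y+te_m)-\inf F\le-2^{1-m}\Big(p|t|\int\tau^{p-1}dP+o(1)\Big)<0$$

for large $m$, which is impossible. Thus $t=0$, so $y$ dominates $\tau$ and is a p-mean.

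Now suppose that $a$ dominates the type of the unit vectors $e_n$. Put $L=\sum_j(2-2^{1-j})a_j$. Test the domination at $\pm Re_m$, with $R\ge\max\{1,\|a\|_1\}$, and let $m\to\infty$. We obtain

$$\|a\|_1-L\le-1,\qquad\|a\|_1+L\le3.$$

Hence $\|a\|_1\le1$, $a\ne0$ and $L\ge2\|a\|_1$. But $|L|<2\|a\|_1$ for $a\ne0$. So IP fails.

**Example 2: AIP without $E_p$.** Nonexistence in subspaces of $\ell_1$ is a known phenomenon (cf. [6]). Take the hyperplane $\sum x_j=0$ in $\ell_1$, with norm $\sum\omega_j|x_j|$, where $\omega_j=2$ for $j\le5$ and $\omega_j=1+1/j$ otherwise. We work in its translate $H=\{\sum x_j=1\}$.

Every finite type on $H$ has the form $\|x-y\|+s$, where $y\in\ell_1$ and $s\ge|t|$ for $t=1-\sum y_j$. For $m>5$ the point $y+te_m\in H$ dominates it with error at most $|t|/m$. Thus AIP holds.

The mean distance from $a\in H$ to $e_1,\dots,e_5$ is at least

$$2+\tfrac65\sum_{j\le5}|a_j|+\sum_{j>5}\omega_j|a_j|>3,$$

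whereas all five distances from $e_m$ tend to 3. By Jensen's inequality, the uniform distribution on these five points has no p-mean.

## О СУЩЕСТВОВАНИИ И УСТОЙЧИВОСТИ k-СРЕДНИХ В БАНАХОВЫХ ПРОСТРАНСТВАХ

### Резюме

Описаны сепарабельные банаховы пространства, в которых оптимальные k-центры существуют при всех функциях потерь и допускают состоятельное по норме оценивание. Если пространство не содержит $\ell_1$, то среднее Фреше существует для каждого интегрируемого распределения тогда и только тогда, когда пространство изометрично сопряженному. Для банаховых решеток критерием служит отсутствие подпространств, изоморфных $c_0$.
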